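# A SHORT PROOF OF THE ROBUST WIDTH ERROR BOUNDS FOR REGION-OF-INTEREST TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In region-of-interest computed tomography (ROI CT), part of an object is recovered from the rays that meet that part. Goossens, Labate and Bodmann bounded the error of this recovery under a robust width assumption, adapting an argument of Cahill and Mixon. We give a simpler proof, with the same range of parameters and with constants at least as good. Its main step is a single line: the defect in the triangle inequality is Lipschitz, and the sparsity model supplies a point where it vanishes. We assume that the reconstruction is feasible and nearly minimizes the sparsity norm, and that the noise lies within the fidelity tolerance. For the interior bound, sparsity is measured on the projected object. Examples show that none of these provisions can be omitted. We also prove the residual bound for the associated Bregman iteration without the three-point identity.

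2020 *Mathematics Subject Classification.* Primary: 94A12, 65R32; Secondary: 92C55.

*Key words and phrases.* Region-of-interest tomography, robust width, sparsity, triangle inequality, Bregman iteration.

**1. Introduction.** Computed tomography (CT) recovers a density from its line integrals. When only a small region of interest (ROI) matters, the radiation dose can be lowered by measuring only the rays through that region. Such truncated data do not in general determine the density, even inside the ROI [9], so an error bound must rely on prior information such as sparsity.

Kashin and Temlyakov [7] showed that stable recovery by $\ell^1$ minimization is governed by a width condition on the null space of the measurements. Cahill and Mixon [2] extended this to noisy data by introducing the *robust width property*. They work with sparsity norms satisfying an axiom close to the decomposability of [10]. Their method was carried over to the Lasso and the Dantzig selector [13] and to $\ell^p$ noise constraints [14]. Goossens, Labate and Bodmann extended it to approximate minimizers [5, Theorem 3.3] and derived from this their main guarantees for ROI CT [5, Theorems 3.4 and 3.5].

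The simplest earlier proof that we know is that of [2, Theorem 3], which [5] and [14] follow closely. It splits the error into two pieces and bounds one in terms of the other. It then derives and solves an inequality for the sparsity norm of the error, and finally converts the result to the Hilbert norm.

In this paper we replace these steps by one estimate of the quantity

$$d(u,v)=\|u\|_\sharp+\|v\|_\sharp-\|u+v\|_\sharp, \tag{1}$$

where $\|\cdot\|_\sharp$ is the sparsity norm. We evaluate it at the object and the error. Robust width bounds it from below, the sparsity model bounds it from above, and comparing the two bounds proves the theorem. Both ROI guarantees then follow from one substitution. Three points in the statements of [5] have to be made precise for those statements to be true; they are listed in Remark 2.

The ingredients have precedents. The function (1) is twice the Gromov product of $u$ and $-v$ at the origin, whose Lipschitz continuity is standard [12]. Near-additivity of a norm at a sparse vector is used in [6, 8, 10], and [6] treats approximate minimizers under null space conditions. Stating the bound for two arbitrary vectors is a device from [4, Chapter 4]. What we contribute is the shorter argument.

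Sec. 2 sets up the ROI problem, and Sec. 3 proves the error bounds. In Sec. 4 we treat the remaining theorem of [5], which concerns the reconstruction algorithm. Sec. 5 compares our proofs with the earlier ones. No result from the cited papers is used in any proof.

**2. Fidelity and consistency constraints for truncated projections.** Let $F$ and $Y$ be Hilbert spaces of images and projection data, with all Hilbert norms written $\|\cdot\|_2$. Let $W:F\to Y$ be linear, for instance a Radon or fan-beam transform. Let $M$ be the orthogonal projection of $Y$ that retains the rays meeting the ROI. As in [5], the unknown is a pair $x=(y,f)\in Y\oplus F$, and the measurement operator is

$$\Phi(y,f)=(y-Wf,\;My). \tag{2}$$

We observe $y_0=\tilde y_0+\nu$, where $\tilde y_0$ is the exact truncated data and $\nu$ is noise. For tolerances $\alpha,\beta\ge0$, the sets of exact solutions and of feasible pairs are

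$$\begin{aligned}
\mathcal E&=\{(y,f): My=\tilde y_0,\ y=Wf\},\\
\mathcal C&=\{(y,f): \|My-y_0\|_2\le\alpha,\ \|y-Wf\|_2\le\beta\}.
\end{aligned}$$

The two inequalities express *data fidelity* and *data consistency*. If $\|\nu\|_2\le\alpha$, then $\mathcal E\subseteq\mathcal C$.

The part of the object to be recovered is selected by orthogonal projections $M_y$ of $Y$ and $M_f$ of $F$ such that

$$MM_y=M,\qquad WM_f=M_yW. \tag{3}$$

We put $P(y,f)=(M_yy,M_ff)$ and denote the range of $P$ by $\mathcal H'$. The choice $P=I$ asks for both the interior and the exterior of the ROI.

**3. Error bounds for ROI CT from robust width.** We first recall two definitions from [2], allowing seminorms and infinite dimensions as in [5].

**Definition 3.1.** Let $\mathcal H$ be a Hilbert space with a seminorm $\|\cdot\|_\sharp$, and let $0\in\mathcal A\subseteq\mathcal H$. We call $(\mathcal H,\mathcal A,\|\cdot\|_\sharp)$ a *compressed sensing (CS) space with bound $L$* if, for all $a\in\mathcal A$ and $z\in\mathcal H$, one can write $z=z_1+z_2$ with

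$$\|a+z_1\|_\sharp=\|a\|_\sharp+\|z_1\|_\sharp,\qquad \|z_2\|_\sharp\le L\|z\|_2 .$$

**Definition 3.2.** Let $\rho,\eta>0$. A linear map $\Phi$ from $\mathcal H$ to a Hilbert space has the *$(\rho,\eta)$-robust width property (RWP)* if

$$\|\Phi z\|_2<\eta\|z\|_2\quad\Longrightarrow\quad\|z\|_2\le\rho\|z\|_\sharp .$$

In [5] the strict and weak inequalities are interchanged. That version implies this one, so our results cover it.

We write $\sigma(x)=\inf_{a\in\mathcal A}\|x-a\|_\sharp$. For $\delta\ge0$, a *$\delta$-minimizer over* a set $S$ is a point $\hat x\in S$ with $\|\hat x\|_\sharp\le\inf_{u\in S}\|u\|_\sharp+\delta$.

**Theorem 3.3.** *Let $(\mathcal H,\mathcal A,\|\cdot\|_\sharp)$ be a CS space with bound $L$, let $\Phi$ be any linear map with the $(\rho,\eta)$-RWP, and let $\gamma>2$ satisfy*

$$2\rho L\le 1-2/\gamma . \tag{4}$$

*If $x,\hat x\in\mathcal H$ and $\delta\ge0$ satisfy $\|\hat x\|_\sharp\le\|x\|_\sharp+\delta$, then*

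$$\|\hat x-x\|_2\le\max\Big\{\frac{\|\Phi(\hat x-x)\|_2}{\eta},\ \gamma\rho\Big(\sigma(x)+\frac\delta2\Big)\Big\}. \tag{5}$$

*In particular, if $\|e\|_2\le\epsilon$ and $\hat x$ is a $\delta$-minimizer over $\{u:\|\Phi u-(\Phi x+e)\|_2\le\epsilon\}$, then*

$$\|\hat x-x\|_2\le\frac2\eta\,\epsilon+\gamma\rho\|x-a\|_\sharp+\frac12\gamma\rho\delta\qquad\text{for all }a\in\mathcal A. \tag{6}$$

*Proof.* Adding a vector $w$ to either argument of $d$ alters two of the three terms in (1), each by at most $\|w\|_\sharp$. Thus $d$ is 2-Lipschitz in each argument.

Let $z=\hat x-x$. We may assume $\|\Phi z\|_2<\eta\|z\|_2$, since otherwise (5) holds. Given $a\in\mathcal A$, split $z$ as in Definition 3.1, so that $d(a,z_1)=0$. Then

$$\frac{\|z\|_2}{\rho}-\delta\ \le\ d(x,z)\ \le\ 2\|x-a\|_\sharp+2L\|z\|_2 . \tag{7}$$

The left inequality is the RWP combined with $\|x\|_\sharp-\|x+z\|_\sharp\ge-\delta$. The right one is the Lipschitz bound between $(a,z_1)$ and $(x,z)$. By (4) we have $1/\rho-2L\ge2/(\gamma\rho)$, so (7) gives $\|z\|_2\le\gamma\rho(\|x-a\|_\sharp+\delta/2)$. Taking the infimum over $a$ proves (5).

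For (6), note that $x$ and $\hat x$ both satisfy the constraint. Hence $\|\hat x\|_\sharp\le\|x\|_\sharp+\delta$ and $\|\Phi(\hat x-x)\|_2\le2\epsilon$, and (5) applies. $\square$

We now return to the setting of Sec. 2.

**Theorem 3.4. Full and interior-only ROI reconstruction.** *Let $P$ satisfy (3), and let $(\mathcal H',\mathcal A,\|\cdot\|_\sharp)$ be a CS space with bound $L$. Suppose that the operator (2), restricted to $\mathcal H'$, has the $(\rho,\eta)$-RWP, that $\gamma>2$ satisfies (4), and that $\|\nu\|_2\le\alpha$. Then every $\delta$-minimizer $\hat x=(\hat y,\hat f)$ over $\mathcal C\cap\mathcal H'$ and every $x^\natural=(y^\natural,f^\natural)\in\mathcal E$ satisfy*

$$\|\hat x-Px^\natural\|_2\le\max\Big\{\frac{\sqrt{4\alpha^2+\beta^2}}{\eta},\ \gamma\rho\Big(\sigma(Px^\natural)+\frac\delta2\Big)\Big\}. \tag{8}$$

*In particular, with $C_1=2/\eta$ and $C_2=\sigma(Px^\natural)$, each of $\|M_f(\hat f-f^\natural)\|_2$, $\|M_y(\hat y-y^\natural)\|_2$ and $\|M(\hat y-y^\natural)\|_2$ is at most*

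$$C_1\sqrt{\alpha^2+\beta^2}+C_2\rho\gamma+\tfrac12\rho\gamma\delta . \tag{9}$$

*Proof.* By (3), $Px^\natural\in\mathcal E\subseteq\mathcal C$. Therefore $\|\hat x\|_\sharp\le\|Px^\natural\|_\sharp+\delta$ and

$$\Phi(\hat x-Px^\natural)=\big(\hat y-W\hat f,\ (M\hat y-y_0)+\nu\big).$$

The two components have norms at most $\beta$ and $2\alpha$, so (5) gives (8). The bound (9) follows because $\hat x=P\hat x$ and $M=MM_y$. $\square$

**Remark 1.** Condition (4) is the hypothesis $\rho\le\big(\frac{2\gamma}{\gamma-2}L\big)^{-1}$ of [5], and (6) is [5, Theorem 3.3]. The case $\gamma=4$, $\delta=0$ is the recovery part of [2, Theorem 3].

For $P=I$, the bound (9) is [5, Theorem 3.4]. For general $P$ and $\delta=0$, it is [5, Theorem 3.5]. That theorem writes $M_y(y-Wf)$ for $y-Wf$ in both the operator and the constraint, but by (3) these agree on $\mathcal H'$.

**Remark 2.** In these identifications we read the statements of [5] as follows. Appendix A.2 shows that they become false if any one of these readings is dropped.

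(a) An approximate solution is feasible and is nearly optimal for $\|\cdot\|_\sharp$. The statement of [5, Theorem 3.3] prints $\|\cdot\|_2$ in the optimality condition, but its proof uses $\|\cdot\|_\sharp$ and feasibility.

(b) The noise satisfies $\|\nu\|_2\le\alpha$. In [5] the tolerance $\alpha$ is chosen to match the noise level, but the ROI theorems do not state this inequality.

(c) In the interior-only bound, $C_2=\sigma(Px^\natural)$. The constant printed in [5, Theorem 3.5] is $\sigma(x^\natural)$, which is the same when $x^\natural\in\mathcal H'$. For other $x^\natural$ it requires a seminorm on all of $Y\oplus F$. If $\|Px\|_\sharp\le\|x\|_\sharp$ for all $x$, as in [5, Remark 4], then $\sigma(Px^\natural)\le\sigma(x^\natural)$ because $P$ fixes $\mathcal A$. In that case (9) also holds with the printed constant.

**4. Termination of the sparsity-inducing reconstruction algorithm.** To reach the feasible set, [5] uses the Bregman iteration of [11]. In this section $P=I$, the operator $W$ is bounded, $\alpha,\beta>0$, and inner products are real (in the complex case, take real parts). The misfit is

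$$H(y,f)=\frac{\beta^2}{2}\|My-y_0\|_2^2+\frac{\alpha^2}{2}\|y-Wf\|_2^2 . \tag{10}$$

This is the function of [5, Sec. 4], where the letters $\alpha,\beta$ denote the squared tolerances.

**Algorithm 1.** Choose $x_0$ and a subgradient $p_0$ of $\|\cdot\|_\sharp$ at $x_0$. Write $D_i(x)=\|x\|_\sharp-\|x_i\|_\sharp-\langle p_i,x-x_i\rangle$. For $i\ge1$, set

$$x_i\in\arg\min_x\ \big(D_{i-1}(x)+H(x)\big),\qquad p_i=p_{i-1}-\nabla H(x_i).$$

As in [5], the minima are assumed to be attained. The next result contains [5, Theorem 4.1].

**Theorem 4.1.** *For every $x$ and every $k\ge1$, the iterates of Algorithm 1 satisfy*

$$H(x_k)\le H(x)+\frac{D_0(x)}{k}.$$

*In particular, if $H(x)<\tilde\delta$ and $\tau>1$, then $H(x_k)\le\tilde\delta+D_0(x)/k$, and so $H(x_k)\le\tau\tilde\delta$ for all large $k$.*

*Proof.* See Appendix A.1. $\square$

**Remark 3.** Suppose that $\|\nu\|_2<\alpha$ and $x^\natural\in\mathcal E$. Then $H(x^\natural)<\alpha^2\beta^2/2$, so eventually $H(x_k)\le\alpha^2\beta^2/2$, which forces $x_k\in\mathcal C$. Theorem 3.4 then applies to $x_k$ with $\delta=\|x_k\|_\sharp-\inf_{u\in\mathcal C}\|u\|_\sharp$. Like its counterpart in [5], Theorem 4.1 does not bound this $\delta$.

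**5. Comparison and discussion.** After splitting the error as $z=z_1+z_2$, the proofs in [2, 5, 14] pass through five estimates (with $\delta=0$ in [2, 14]):

1. $\|z_1\|_\sharp\le2\|x-a\|_\sharp+\|z_2\|_\sharp+\delta$, obtained from a seven-line chain;
2. a bound for $\|z\|_\sharp$ in terms of $\|z_2\|_\sharp$;
3. a bound for $\|z_2\|_\sharp$ in terms of $\|z\|_\sharp$, from the RWP;
4. a closed bound for $\|z\|_\sharp$, by substitution and absorption;
5. a bound for $\|z\|_2$, from the RWP again.

The single line (7) replaces all five. It rests on the triangle inequality, as the earlier proofs do, but uses it only to see that $d$ is Lipschitz. We never compare the two pieces of the error or solve for $\|z\|_\sharp$, and we use the RWP once. The constants can be read off from (7): the lower bound has slope $1/\rho$ in $\|z\|_2$, the upper bound has slope $2L$, and (4) says that the first exceeds the second by at least $2/(\gamma\rho)$.

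The passage to tomography is also more direct. In [5] each of the two ROI theorems is separately reduced to (6) with $\epsilon=\sqrt{\alpha^2+\beta^2}$. That step needs further justification, since $\mathcal C$ is in general smaller than the constraint set of (6) and can have different minimizers. The bound (5) refers to no constraint set, so the question does not arise.

For the algorithm, the proof in [5] follows [11]. It combines a monotonicity argument with the three-point identity for Bregman divergences [3]. Our proof uses the familiar description of the subgradients of a seminorm (see [1, Sec. 2.4]) to obtain one inequality that yields both monotonicity and the rate. This relies on the homogeneity of $\|\cdot\|_\sharp$, which is part of the setting of [5].

**6. Conclusion.** Under the robust width assumption and the provisions of Remark 2, the error bounds of [5] follow from a two-sided estimate of the defect in the triangle inequality. One theorem covers exact and approximate minimizers, for both full and interior-only reconstruction. It has a maximum in place of a sum, and $\sqrt{4\alpha^2+\beta^2}$ in place of $2\sqrt{\alpha^2+\beta^2}$. We have not addressed whether a given acquisition geometry has the robust width property.

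## Appendix.

**A.1. Proof of Theorem 4.1.** Each $p_i$ is a subgradient of $\|\cdot\|_\sharp$ at $x_i$. For $i=0$ this is assumed, and for $i\ge1$ it is the first-order optimality condition for $x_i$. So $x_i$ minimizes $\|\cdot\|_\sharp-\langle p_i,\cdot\rangle$. This function is positively homogeneous, hence its minimum is zero:

$$\langle p_i,x\rangle\le\|x\|_\sharp\quad\text{for all }x,\ \text{with equality at }x=x_i. \tag{11}$$

In particular, $\langle p_i-p_j,x_i\rangle\ge0$ for all $i,j$. Since $H$ is convex and $\nabla H(x_i)=p_{i-1}-p_i$, we obtain

$$H(x_i)-H(x)\le\langle p_i-p_{i-1},x-x_i\rangle\le\langle p_i-p_{i-1},x\rangle . \tag{12}$$

At $x=x_{i-1}$ the right side is at most zero, so $H(x_i)$ is nonincreasing. Summing (12) over $1\le i\le k$ for a fixed $x$ and using (11) gives

$$k\big(H(x_k)-H(x)\big)\le\langle p_k-p_0,x\rangle\le\|x\|_\sharp-\langle p_0,x\rangle=D_0(x).\qquad\square$$

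**A.2. Examples for Remark 2.** These examples are not used in the proofs. In all three, $\mathcal A=\{0\}$, so Definition 3.1 holds for every $L>0$ with $z_2=0$. We take $L=1/12$, $\rho=3$, $\gamma=4$ and $\delta=0$, so that (4) holds. Each example also satisfies the strict form of the RWP used in [5], for nonzero vectors.

(a) On $\mathbb R^2$, let $\Phi(s,t)=s$ and $\|(s,t)\|_\sharp=|s-t|$. If $z=(s,t)\ne0$ and $|s|\le\frac12\|z\|_2$, then

$$\|z\|_\sharp\ge\tfrac{\sqrt3-1}{2}\|z\|_2>\tfrac13\|z\|_2 .$$

So the RWP holds with $\eta=1/2$. For $x=(1,1)$ and $e=0$, the point $x$ is itself a minimizer, and the right side of (6) is $4\epsilon$. The point $(1,0)$ is feasible and has smaller Hilbert norm than $x$, but it violates (6) when $\epsilon<1/4$. So does the infeasible point $(0,0)$, which minimizes both $\|\cdot\|_2$ and $\|\cdot\|_\sharp$.

(b) Let $Y=F=\mathbb R$, let $W$, $M$ and $P$ be identity maps, and let $\|\cdot\|_\sharp=\|\cdot\|_2$. The RWP holds for every $\eta$. Take $x^\natural=0$, $\tilde y_0=0$ and any $\nu$ with $|\nu|>\alpha$. The closed set $\mathcal C$ contains $(\nu,\nu)$ but not $0$, so its minimizer differs from $x^\natural$. Yet (9) tends to zero as $\eta\to\infty$.

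(c) Let $Y=F=\mathbb R^2$, $W=I$, $M=0$ and $\tilde y_0=\nu=0$. Let $M_y=M_f$ be the projection onto the first coordinate, and put

$$\|(y,f)\|_\sharp=|y_1-y_2|+|f_1-f_2| .$$

On $\mathcal H'$ this seminorm dominates $\|\cdot\|_2$. Hence the RWP holds there for every $\eta$, and the minimizer is $\hat x=0$. The pair $x^\natural=((1,1),(1,1))$ lies in $\mathcal E$ and has $\sigma(x^\natural)=0$, while $\|M_f(\hat f-f^\natural)\|_2=1$. So (9) fails for large $\eta$ if $C_2$ is replaced by $\sigma(x^\natural)$.
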